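# Bandlimited Geometric Harmonics and a Characterization of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extension scheme of Coifman and Lafon expands a function $f$ on a set $X$ in geometric harmonics, and discards those whose relative eigenvalue is below a cutoff $\delta$. We ask for which $X$ the cutoff can be removed. We treat the bandlimited kernel, with any fixed band, on a smooth compact connected hypersurface $X$ of $\mathbb R^n$, $n\ge2$. If $X$ is an ellipsoid, the extensions of every $f\in L^2(X)$ converge in $L^2$ of the enclosed region as $\delta\to0$, and the limit is given by a clamped plate problem. If $X$ is not an ellipsoid, the extensions of some smooth $f$ are unbounded in $L^1$ of that region. If $X$ lies in no algebraic hypersurface, the extensions of some smooth $f$ are unbounded at almost every point of $\mathbb R^n$. We also show that the asymptotic number of harmonics above the cutoff determines the algebraic degree of $X$.

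*Key words:* Nyström method, geometric harmonics, bandlimited functions, ellipsoids, algebraic hypersurfaces

## 1 Introduction

The Nyström method extends an eigenfunction of a kernel away from the data by integrating it against the kernel and dividing by its eigenvalue. Coifman and Lafon [5] call the resulting functions geometric harmonics, because the formula resembles a mean value property. For the bandlimited kernel the eigenvalues decay very quickly, so their scheme keeps only those above a cutoff $\delta$. Yet in their experiments on the circle, the oscillations produced by this kernel appear outside the disc and seem to cancel inside. This suggests that the division by small eigenvalues may be harmless in the region that the data enclose.

In this paper, we determine when this is so, for a smooth compact connected hypersurface $X\subset\mathbb R^n$ and a fixed band. The extensions of all smooth functions stay bounded in $L^1$ of the enclosed region, as $\delta\to0$, if and only if $X$ is an ellipsoid. In that case they converge, and the geometric harmonics satisfy a mean value formula in which no eigenvalue appears.

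The reason is a count. If $X$ has algebraic degree $D$, the polynomials of degree $m$ on $X$ form a space of dimension about $Dm^{n-1}/(n-1)!$. We show that a stable extension can account for only about $2m^{n-1}/(n-1)!$ of these dimensions, which is the number of spherical harmonics of degree at most $m$.

The decay of the eigenvalues was found by Widom [16] when $X$ is an interval. Altschuler and Parrilo [1] bound the numerical rank of smooth kernels on an algebraic variety by means of its Hilbert function, and our upper bound for the number of harmonics is their argument. We add the matching lower bound and the converse for non-algebraic hypersurfaces. Similar polynomial structure appears in the flat limit of kernel matrices [2]. The idea that polynomial inequalities detect algebraicity is found in [12; 3].

Our main result is also reminiscent of the conjectures of Khavinson and Shapiro [6], which single out ellipsoids through polynomial or entire solutions of the Dirichlet problem. See Render [11], who works with operators of the form $q\mapsto\Delta^j(Pq)$, and the recent planar result [14]. The hypothesis here is the stability of a different extension, and we do not use these results.

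Section 2 contains the notation, the statements and some elementary estimates. Section 3 treats ellipsoids. In section 4 we count the harmonics and treat non-algebraic hypersurfaces, and in section 5 we exclude the degrees $D\ge3$. One step of section 5 uses semiclassical analysis and is carried out in appendix A.

## 2 The extension problem

### 2.1 Notation

Throughout, $n\ge2$, $d=n-1$, and $X\subset\mathbb R^n$ is a compact connected $C^\infty$ hypersurface without boundary, with its surface measure. It bounds a domain $\Omega$ with outward normal $\nu$, and we assume that $0\in\Omega$. Functions are complex-valued.

Fix a band $B>0$ and put $c=\pi B$. Let $\mathcal H$ be the space of $F\in L^2(\mathbb R^n)$ whose Fourier transform $\int F(x)e^{-ix\cdot\xi}dx$ is supported in $|\xi|\le c$, and write $\|F\|$ for its norm. The elements of $\mathcal H$ are entire, and convergence in $\mathcal H$ implies uniform convergence of every derivative on $\mathbb R^n$. The reproducing kernel is the Bessel kernel $k(x-y)$ of [5], where
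$$k(x)=(2\pi)^{-n}\int_{|\xi|\le c}e^{ix\cdot\xi}\,d\xi .$$

The operator with kernel $k(x-y)$ on $L^2(X)$ is compact and positive. It is injective, since the Fourier transform of a nonzero measure on $X$ cannot vanish on a ball. Let $\{\psi_j\}$ be an orthonormal basis of eigenfunctions, with eigenvalues $\lambda_0\ge\lambda_1\ge\dots>0$. For $0<\delta\le1$, the geometric harmonics and the extension scheme are
$$\Psi_j(x)=\frac1{\lambda_j}\int_Xk(x-y)\psi_j(y)\,dy,\qquad \mathbf E_\delta f=\sum_{j\in S_\delta}\langle f,\psi_j\rangle_X\Psi_j,\qquad S_\delta=\{j:\lambda_j\ge\delta\lambda_0\}.$$

The numbers $\sqrt{\lambda_j}$ are the singular values of the restriction $\mathcal H\to L^2(X)$. The closed span $\mathcal H_X$ of the $\Psi_j$ is the orthogonal complement of the functions vanishing on $X$. It is also the closed span of the functions $k(\cdot-y)$, $y\in X$.

**Definition 1** *The degree $D$ of $X$ is the least degree of a nonzero polynomial vanishing on $X$. If there is none, $D=\infty$.*

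Since $X$ is compact, $D\ge2$. We use a theorem of Malgrange [10, Ch. VI, Prop. 3.11]: a $C^\infty$ submanifold contained in a real-analytic set of the same dimension is real-analytic. Thus $X$ is analytic as soon as a nonzero entire function vanishes on it.

When $D<\infty$, we fix a real polynomial $P$ of degree $D$ vanishing on $X$. As $X$ is then analytic and connected, the minimality of $D$ implies that $P$ is irreducible over $\mathbb C$ and that $\partial_\nu P\not\equiv0$ on $X$.

### 2.2 Results

The following statements hold for every $X$ as above and every fixed $B>0$.

**Theorem 2** *The following are equivalent:*

*(a) $X$ is an ellipsoid;*

*(b) for every $f\in L^2(X)$, $\mathbf E_\delta f$ converges in $L^2(\Omega)$ as $\delta\to0$;*

*(c) for every $f\in C^\infty(X)$, $\sup_\delta\|\mathbf E_\delta f\|_{L^1(\Omega)}<\infty$.*

The limit in (b) is identified in proposition 9.

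**Theorem 3** *If $D=\infty$, there exists $f\in C^\infty(X)$ such that $\sup_\delta|\mathbf E_\delta f(x)|=\infty$ for almost every $x\in\mathbb R^n$.*

**Theorem 4** *Whether $D$ is finite or not,*
$$\lim_{\delta\to0}\ d!\,\Big(\frac{2\log\log(1/\delta)}{\log(1/\delta)}\Big)^{d}\,\#S_\delta=D .$$

### 2.3 Elementary estimates

Let $\mathbb B\subset\mathbb C^n$ be a closed ball centered at $0$ with $4\overline\Omega\subset\mathbb B$. For a compact set $K$, we write $\|u\|_K=\sup_K|u|$; in particular, $\|u\|_X$ is the supremum norm. The letter $m$ denotes a large integer, and $C$ denotes constants independent of $m$ and of the functions involved.

We use freely the fact that the supremum norms of a polynomial of degree $m$ on two fixed balls, real or complex, agree within a factor $C^m$. By Fourier inversion, the homogeneous Taylor part $F_l$ of degree $l$ of $F\in\mathcal H$ satisfies
$$\|F_l\|_{\mathbb B}\le C^{l+1}\|F\|/l!\,.\tag{1}$$

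In the other direction, polynomials can be made bandlimited. Put $c_0=c/(2\sqrt n)$ and
$$W_m(x)=\prod_{i=1}^n\Big(\frac{\sin(c_0x_i/m)}{c_0x_i/m}\Big)^{2m}.$$
Then $W_m\to1$ uniformly on compact subsets of $\mathbb C^n$.

**Lemma 5** *If $m>n$ and $\deg q\le m$, then $qW_m\in\mathcal H$. Its orthogonal projection $F_q$ onto $\mathcal H_X$ satisfies*
$$F_q=qW_m\ \text{ on }X,\qquad \|F_q\|\le(Cm)^m\|q\|_{\mathbb B}.$$

PROOF. The spectrum of $W_m$, and hence of $qW_m$, lies in $[-2c_0,2c_0]^n\subset\{|\xi|\le c\}$. On $\mathbb R^n$ we have
$$|q(x)|\le C^m(1+|x|)^m\|q\|_{\mathbb B},\qquad |W_m(x)|\le\min\big(1,m/(c_0|x|_\infty)\big)^{2m}.$$
Integration gives the bound for $\|qW_m\|$. The projection does not increase the norm or change the values on $X$. $\square$

**Lemma 6** *Let $Y=\overline\Omega$, or let $Y=X$ with $X$ analytic. For every $N$ there is $b$ such that, for all entire $u$ and all $m\ge2$,*
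$$\|u\|_{C^N(Y)}\le m^b\big(\|u\|_{L^1(Y)}+2^{-m^2}\|u\|_{\mathbb B}\big).$$

PROOF. The Taylor polynomial $p$ of degree $m^2$ satisfies $\|u-p\|_{C^N(\overline\Omega)}\le C2^{-m^2}\|u\|_{\mathbb B}$. The Markov and Nikolskii inequalities on a Lipschitz domain bound $\|p\|_{C^N}$ by a power of $m$ times $\|p\|_{L^1}$. This settles $Y=\overline\Omega$. For $Y=X$, apply the same argument on finitely many small cubes in analytic charts. $\square$

**Lemma 7** *Let $X$ be analytic. There is $\gamma>0$ with the following property. If $u$ is entire, and $u_{>t}$ is the component of $u|_X$ on the Laplace–Beltrami eigenfunctions of frequency greater than $t$, then*
$$\|u_{>t}\|_{C^N(X)}\le C_Ne^{-\gamma t}\|u\|_{\mathbb B}.$$

PROOF. As in [13], Cauchy's inequalities give $\|\Delta_X^ju\|_X\le C^{2j+1}(2j)!\,\|u\|_{\mathbb B}$. Optimizing in $j$, the coefficient of $u$ at frequency $\omega$ is $O(e^{-2\gamma\omega})\|u\|_{\mathbb B}$ for some $\gamma>0$. The $C^N$ norms of the eigenfunctions, and their number, grow polynomially in $\omega$. $\square$

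## 3 The example of ellipsoids

### 3.1 A differential equation

On an algebraic hypersurface, all the geometric harmonics solve the same equation. Write $\Delta_c=\Delta+c^2$, where $\Delta=\sum\partial_i^2$.

**Lemma 8** *If $D<\infty$, then $\Delta_c^D(PF)=0$ for every $F\in\mathcal H_X$.*

PROOF. It suffices to take $F=k(\cdot-y)$ with $y\in X$. Since $P(y)=0$, the function $PF$ is a combination of the $(x-y)^\alpha k(x-y)$ with $1\le|\alpha|\le D$. The Fourier transform of $x^\alpha k$ is a multiple of $\partial^\alpha\mathbf 1_{|\xi|\le c}$. This distribution is supported on the sphere $|\xi|=c$ and has transversal order at most $|\alpha|-1$. It is therefore annihilated by $(c^2-|\xi|^2)^D$. $\square$

On the unit circle, for instance, Lommel's integral shows that the extension of $e^{il\theta}$ is a multiple of
$$\frac{rJ_{l+1}(cr)J_l(c)-J_l(cr)J_{l+1}(c)}{r^2-1}\,e^{il\theta}.$$

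### 3.2 The clamped plate

The equation of lemma 8 has order $2D$ and calls for $D$ boundary conditions. The data $f=F|_X$ supply two, namely $PF=0$ and $\partial_\nu(PF)=f\,\partial_\nu P$. When $D=2$, this is the right number.

**Proposition 9** *Let $X$ be an ellipsoid. There is a bounded operator $\mathbf E:L^2(X)\to L^2(\Omega)$ such that $\mathbf E_\delta f\to\mathbf Ef$ in $L^2(\Omega)$, and locally uniformly in $\Omega$, for every $f\in L^2(X)$. For smooth $f$ we have $\mathbf Ef=G/P$, where $G$ is the unique solution of*
$$\Delta_c^2G=0\ \text{ in }\Omega,\qquad G=0,\quad\partial_\nu G=f\,\partial_\nu P\ \text{ on }X.\tag{2}$$

PROOF. The operator $\Delta_c^2:H_0^2(\Omega)\to H^{-2}(\Omega)$ is a compact perturbation of the isomorphism $\Delta^2$. If $v$ is in its kernel, then $\int_\Omega|\Delta_cv|^2=0$. Extended by zero, $v$ is a compactly supported solution of $\Delta_cv=0$, so $v=0$ by the Fourier transform. The operator is therefore an isomorphism for every $c$, and (2) has a unique solution, which is smooth on $\overline\Omega$.

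For $\varphi\in C_c^\infty(\Omega)$, let $v_\varphi\in H^2_0(\Omega)$ solve $\Delta_c^2v_\varphi=\varphi/P$. On $\Omega$, $|P|$ is comparable to the distance to $X$. The trace theorem, elliptic regularity [9] and Hardy's inequality give
$$\|\Delta v_\varphi\|_{L^2(X)}\le C\|v_\varphi\|_{H^3(\Omega)}\le C\|\varphi/P\|_{H^{-1}(\Omega)}\le C\|\varphi\|_{L^2(\Omega)} .$$
Hence the formula
$$\int_\Omega(\mathbf Ef)\,\varphi=-\int_Xf\,\partial_\nu P\,\Delta v_\varphi$$
defines a bounded operator $\mathbf E$. If $G$ solves (2), two applications of Green's formula give
$$\int_\Omega G\,\Delta_c^2v_\varphi=-\int_X\partial_\nu G\,\Delta v_\varphi ,$$
that is, $\mathbf Ef=G/P$.

By lemma 8, this applies to $G=P\Psi_j$, so $\mathbf E\psi_j=\Psi_j$ in $\Omega$. Thus $\mathbf E_\delta f$ is the image under $\mathbf E$ of a partial sum of the expansion of $f$, and it converges to $\mathbf Ef$. Interior estimates for $\Delta_c^2$ give the local uniform convergence. $\square$

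This proves that (a) implies (b), and (b) clearly implies (c). It also shows that for each $x$ inside an ellipsoid there is one function $\omega_x\in L^2(X)$ such that
$$\Psi_j(x)=\int_X\psi_j(y)\,\omega_x(y)\,dy\qquad\text{for all }j .$$
This is the mean value formula mentioned in the introduction.

## 4 Counting and divergence

### 4.1 The number of geometric harmonics

We need many polynomials that are not too small on $X$.

**Lemma 10** *Let $D'<D$ be a real number. There are a constant $C$ and, for all large $m$, a space $Q_m$ of polynomials of degree at most $m$, such that*
$$\dim Q_m\ge D'm^d/d!,\qquad \|q\|_{\mathbb B}\le C^m\|q\|_X\quad(q\in Q_m).$$

PROOF. Suppose first that $D<\infty$; this case is in essence the inequality of [12]. After a rotation, $P$ contains the monomial $x_n^D$. Let $Q_m$ consist of the polynomials $q=\sum_{i<D}q_i(x')x_n^i$ of total degree at most $m$, where $x'=(x_1,\dots,x_d)$. Its dimension is $Dm^d/d!+O(m^{d-1})$.

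Let $V$ be the regular part of $\{P=0\}\subset\mathbb C^n$. Since $P$ is irreducible, $V$ is a connected complex manifold. Choose a closed ball of values of $x'$ on which the discriminant of $P$ in $x_n$ does not vanish, and let $K_0\subset V$ be the compact set above it. Lagrange interpolation in $x_n$ bounds the $q_i$ on this ball by $C\|q\|_{K_0}$. Hence $\|q\|_{\mathbb B}\le C^m\|q\|_{K_0}$.

Near a point where $\nabla P\ne0$, the set $X$ contains a real ball in a holomorphic chart of $V$. The two-constants theorem [7] then provides a compact $K_1\subset V$ and $\theta\in(0,1)$ such that
$$\|u\|_{K_0}\le\|u\|_X^\theta\,\|u\|_{K_1}^{1-\theta}$$
for every polynomial $u$. Since $\|q\|_{K_1}\le C^m\|q\|_{\mathbb B}$, the estimate follows.

Suppose now that $D=\infty$, and fix $J\ge1$. No nonzero polynomial vanishes on $X$. We can therefore find $\binom{J+n}{n}$ points $y_i\in X$ and polynomials $\ell_i$ of degree at most $J$ with $\ell_i(y_j)=\delta_{ij}$. Let $z_i:\mathbb R^n\to\mathbb R^d$ be the orthogonal projection onto the tangent plane at $y_i$, with $z_i(y_i)=0$. For small $r$, let $X_i$ be the piece of $X$ around $y_i$ that is a graph over $|z_i|\le r$. Then
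$$|\ell_i|\ge\tfrac12,\qquad|\ell_j|\le C_0r\quad(j\ne i)\qquad\text{on }X_i .$$

Put $s=\lfloor m/(2J+1)\rfloor$, and let $Q_m$ consist of the polynomials
$$q=\sum_j\ell_j^{2s}\,p_j(z_j/r),\qquad\deg p_j\le s .$$
Normalize the $p_j$ so that the largest of their suprema on the unit ball of $\mathbb R^d$ is $1$, and let it be attained by $p_i$. On $X$ we have $|p_j(z_j/r)|\le(C_1/r)^s$. The constants $C_0,C_1$ do not depend on $r$, so we may fix $r$ with $C_0^2C_1r\le1/8$.

On $X_i$, the term of index $i$ has supremum at least $4^{-s}$, while each other term is at most $8^{-s}$. Thus $\|q\|_X\ge4^{-s}/2$ for large $m$, whereas $\|q\|_{\mathbb B}\le C^m$. This proves the estimate, and shows that $(p_j)\mapsto q$ is injective. Consequently
$$\lim_{m\to\infty}\frac{d!\,\dim Q_m}{m^d}=\binom{J+n}{n}(2J+1)^{-d}.$$
Since $n=d+1$, this exceeds $D'$ when $J$ is large. $\square$

PROOF of theorem 4. A polynomial $q\in Q_m$ has Lipschitz constant at most $C^m\|q\|_X$ on $X$, so $\|q\|_X\le C^m\|q\|_{L^2(X)}$. By lemma 5,
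$$\|F_q\|\le(Cm)^m\|F_q\|_{L^2(X)} ,$$
and $q\mapsto F_q$ is injective on $Q_m$. By the min-max principle, at least $D'm^d/d!$ eigenvalues exceed $(Cm)^{-2m}$.

If $D<\infty$, replace $F$ by its Taylor polynomial of degree $m$. By (1), this approximates the restriction operator within $(C/m)^m$. Division by $P$ shows that the approximating operator has rank at most $Dm^d/d!+O(m^{d-1})$. So at most this many eigenvalues exceed $(C/m)^{2m}$.

Finally, take $m$ to be the integer part of $(1\mp\eta)\log(1/\delta)/(2\log\log(1/\delta))$ in these two bounds, so that $2m\log m=(1\mp\eta+o(1))\log(1/\delta)$. Let $\eta\to0$ and $D'\to D$. $\square$

### 4.2 Divergence for non-algebraic hypersurfaces

**Lemma 11** *Let $D=\infty$. For all $N$, $R$ and $\varepsilon>0$, there is a finite combination $F$ of geometric harmonics such that $\|F\|_{C^N(X)}\le\varepsilon$, and $|F|\ge1/\varepsilon$ on the ball $B_R\subset\mathbb R^n$ outside a set of measure at most $\varepsilon$.*

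PROOF. By density, and since $\varepsilon$ is arbitrary, it suffices to find $F$ in $\mathcal H_X$.

If $X$ is not analytic, Malgrange's theorem gives $\mathcal H_X=\mathcal H$. Take a smooth function that vanishes near $X$ and equals $2/\varepsilon$ on $B_R$ outside a set of measure at most $\varepsilon$. Approximate it in $C^N$ on a large ball by a polynomial $q$, and take $F=qW_m$ with $m$ large.

Let $X$ be analytic, and let $t\ge1$ be a parameter. By Weyl's law, at most $C(tm)^d$ Laplace–Beltrami eigenfunctions have frequency at most $tm$. Apply lemma 10 with $D'>d!\,Ct^d$. We obtain $q\in Q_m\setminus\{0\}$ such that $F=F_q$ is orthogonal on $X$ to all these eigenfunctions. Normalize so that $\|F\|_{\mathbb B}=1$. By lemma 7,
$$\|F\|_{C^N(X)}\le C_Ne^{-\gamma tm}.$$

We have $\|q\|_X\le2$ for large $m$, so $\|F\|\le(C_tm)^m$. By (1), the Taylor polynomial $p$ of $F$ of degree $2m$ satisfies $|F-p|\le m^{-m/2}$ on $\mathbb B\cup B_R$ for large $m$. In particular $\|p\|_{\mathbb B}\ge1/2$, and $\sup_{B_R}|p|\ge C^{-m}$ with $C$ independent of $t$.

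The Remez inequality of [4] states that, for measurable $U\subset B_R$,
$$\sup_{B_R}|p|\le\big(4n|B_R|/|U|\big)^{\deg p}\sup_U|p| .$$
Hence $|p|\ge C_2^{-m}$ on $B_R$ outside a set of measure at most $\varepsilon$, where $C_2$ does not depend on $t$. Choose $t$ with $e^{\gamma t}>2C_2$. Then $(2C_2)^mF$ has both required properties for large $m$. $\square$

PROOF of theorem 3. We use the classical device of random signs. Let $F^{(j)}$ be given by lemma 11 with $N=R=j$ and $\varepsilon=2^{-j}$. With independent random signs, put
$$f=\sum_j\pm F^{(j)}|_X\in C^\infty(X).$$
By the Borel–Cantelli lemma, $|F^{(j)}(x)|\to\infty$ for almost every $x$. Fix such an $x$.

Choose $\delta_j$ so that $\mathbf E_{\delta_j}(F^{(j)}|_X)=F^{(j)}$. Whatever the other signs are, one of the two values of the $j$-th sign gives $|\mathbf E_{\delta_j}f(x)|\ge|F^{(j)}(x)|$. Therefore $\sup_\delta|\mathbf E_\delta f(x)|=\infty$ with probability at least $1/2$. Each $F^{(j)}$ is a finite combination of harmonics, so this is a tail event, and its probability is $1$. Fubini's theorem finishes the proof. $\square$

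## 5 Algebraic hypersurfaces of higher degree

### 5.1 Solutions of the Helmholtz equation

Say that an entire function has *angular degree at most $m$* if, on each real sphere centered at $0$, it is a sum of spherical harmonics of degree at most $m$. Let $\mathcal U_m$ be the space of such functions that solve $\Delta_ch=0$. Its elements are
$$h(x)=\sum_{l\le m}e_l(x\cdot x)\,p_l(x),\qquad e_l(t)=\sum_{i\ge0}\frac{(-c^2t/4)^i}{i!\,(l+n/2)_i},$$
where $p_l$ is a homogeneous harmonic polynomial of degree $l$. Thus
$$\dim\mathcal U_m=2m^d/d!+O(m^{d-1}).\tag{3}$$
The operators $\partial_i$ and $x_i\partial_j-x_j\partial_i$ map $\mathcal U_m$ into $\mathcal U_{m+1}$.

We identify solutions with their boundary values, making a correction in case $c^2$ is a Dirichlet eigenvalue. Let $\pi$ be the orthogonal projection of $L^2(\Omega)$ onto the corresponding eigenspace $\mathcal N$, which may be zero. For solutions $h\in C^\infty(\overline\Omega)$ of $\Delta_ch=0$, set
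$$Th=h|_X+\partial_\nu(\pi h),\qquad [h]=\|Th\|_{L^2(X)} .$$
The traces of solutions form the orthogonal complement of $\partial_\nu\mathcal N$ in $C^\infty(X)$, and $\partial_\nu$ is injective on $\mathcal N$. So $T$ is a bijection onto $C^\infty(X)$, and $\|h\|_{L^2(\Omega)}\le C[h]$ by [9].

Uniformly in $l$, the functions $e_l$ are bounded on bounded sets and exceed $1/2$ for small real $t$. Orthogonality on a small ball around $0$, followed by lemma 6, gives
$$[h]\le C\|h\|_{\overline\Omega},\qquad\|h\|_{\mathbb B}\le C^m[h],\qquad\|h\|_{C^N(\overline\Omega)}\le m^{b}[h]\qquad(h\in\mathcal U_{2m}),\tag{4}$$
where $b$ depends on $N$.

The next proposition says that, on a subspace of small codimension, multiplying boundary values by an analytic function hardly raises the angular degree. It is proved in appendix A.

**Proposition 12** *Let $X$ be analytic, let $a$ be a real-analytic function on $X$, and let $\eta>0$ and $M\ge1$. For all large $m$, there is a subspace of $\mathcal U_m$ of codimension at most $\eta m^d$, with linear maps $h\mapsto h^\flat\in\mathcal U_{m-1}$ and $h\mapsto h^\sharp\in\mathcal U_{\lfloor(1+\eta)m\rfloor}$ defined on it, such that*
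$$\partial_1h^\flat=h,\qquad[h^\flat]\le[h],\qquad\|ah-Th^\sharp\|_{L^2(X)}\le m^{-M}[h].$$

### 5.2 Stability forces degree two

**Proposition 13** *Suppose that, for some $N\ge1$,*
$$\|F\|_{L^1(\Omega)}\le C\|F\|_{C^N(X)}\qquad\text{for all }F\in\mathcal H_X.\tag{5}$$
*Then $D=2$.*

PROOF. Lemma 11 shows that $D<\infty$, so $X$ is analytic. Suppose that $D\ge3$, and take $Q_m$ from lemma 10 with $D'=5/2$. We fix a small $\eta>0$ and a large $M$, and let $m\to\infty$. The exponent $b$ below may grow from line to line, but it does not depend on $M$ or $m$.

We shall impose fewer than $\dim Q_m$ linear conditions on $q\in Q_m$. Every function constructed is linear in $q$. The estimates are written for $F=F_q$ normalized by $\|F\|_X=1$.

*Step 1: polynomial bounds.* We have $\|qW_m\|_{\mathbb B}\le C^m$ and $\|F\|\le(Cm)^m$. Apply lemma 6 on $X$ to $qW_m$, then (5), and then lemma 6 on $\overline\Omega$ to $F$. This gives
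$$\|F\|_{C^N(X)}\le m^b,\qquad\|F\|_{C^{2D}(\overline\Omega)}\le m^b.\tag{6}$$

*Step 2: truncation.* Put $m'=\lfloor(1+\eta)m\rfloor$, and let $G$ be the component of $PF$ of angular degree at most $m'$. The projection onto this component commutes with $\Delta$ and fixes polynomials of degree at most $m'$. On homogeneous polynomials of degree $l$, it has norm at most $C^l$ for $\|\cdot\|_{\mathbb B}$. By lemma 8 and (1),
$$\Delta_c^DG=0,\qquad\|PF-G\|_{\mathbb B}\le(Cm)^m\sum_{l>m'}\frac{C^l}{(l-D)!}\le m^{-\eta m/2}.\tag{7}$$
In particular, $\|G\|_{C^{2D}(\overline\Omega)}\le m^b$.

*Step 3: reduction to Helmholtz solutions.* We claim that after $O(\eta m^d)$ linear conditions on $q$,
$$G=\sum_{i<D}x_1^ih_i,\qquad h_i\in\mathcal U_{m'},\quad[h_i]\le m^b.\tag{8}$$
Here and in step 4, the implied constants in the number of conditions depend only on $n$ and $D$.

If $\Delta_ch=0$, induction on $i$ gives $\Delta_c^i(x_1^ih)=2^ii!\,\partial_1^ih$. Suppose that $G_i$ has angular degree at most $m'$, that $\Delta_c^{i+1}G_i=0$, and that $\|G_i\|_{C^{2D}(\overline\Omega)}\le m^b$. This is true of $G_{D-1}=G$. Then $\Delta_c^iG_i$ belongs to $\mathcal U_{m'}$, and $[\Delta_c^iG_i]\le m^b$.

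After $O(\eta m^d)$ conditions, we can apply the maps $\flat$ to this function $i$ times in succession. We obtain $h_i\in\mathcal U_{m'-i}$ with
$$2^ii!\,\partial_1^ih_i=\Delta_c^iG_i,\qquad[h_i]\le m^b .$$
By (4), the function $G_{i-1}=G_i-x_1^ih_i$ has the same properties with $i-1$ in place of $i$. The process ends with $G_{-1}=0$, which proves (8).

*Step 4: the count.* By (8) and (4), we have on $X$
$$\partial_\nu G=\sum_sa_sg_s,\qquad g_s\in\mathcal U_{m'+1},\quad[g_s]\le m^b.$$
The $g_s$ are the functions $h_i$ and $\partial_lh_i$, and the $a_s$ are the fixed analytic functions $ix_1^{i-1}\nu_1$ and $x_1^i\nu_l$, with $0\le i<D$. After another $O(\eta m^d)$ conditions, proposition 12 applies to each term, and
$$\Big\|\partial_\nu G-T\sum_sg_s^\sharp\Big\|_{L^2(X)}\le m^{b-M}.$$

We finally impose $\sum_sg_s^\sharp=0$. By (3), the total number of conditions is at most $(2+O(\eta)+o(1))\,m^d/d!$. For small $\eta$, this is less than $\dim Q_m$, so some $q\ne0$ satisfies them all. On $X$ we have $\partial_\nu(PF)=F\,\partial_\nu P$, and (7) yields
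$$\|F\,\partial_\nu P\|_{L^2(X)}\le m^{b-M}.\tag{9}$$

*Step 5: a lower bound.* By (6) and $\|F\|_X=1$, we have $|F|\ge1/2$ on a geodesic ball of $X$ of radius $m^{-b}$. The analytic function $\partial_\nu P$ is not identically zero, so its order of vanishing on $X$ is bounded by some $\kappa$. Taylor's formula then gives
$$\int_{B_X(x,r)}|\partial_\nu P|^2\ge r^{2\kappa+d}/C$$
for small $r$, uniformly in $x\in X$. The left-hand side of (9) is therefore at least $m^{-b'}$, with $b'$ independent of $M$. Taking $M>b+b'$ gives a contradiction. $\square$

PROOF of theorem 2. It remains to show that (c) implies (a). By the Banach–Steinhaus theorem, there is $N$ such that $\|\mathbf E_\delta f\|_{L^1(\Omega)}\le C\|f\|_{C^N(X)}$ for all $\delta$ and all smooth $f$. This gives (5) for finite combinations of harmonics, and then on $\mathcal H_X$ by density. So $D=2$, and $X$ lies in an irreducible quadric.

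Near a point of $X$ farthest from $0$, the second fundamental form of $X$ is definite, and some of these nearby points are regular points of the quadric. By the affine classification, the quadric is an ellipsoid, an elliptic paraboloid or a hyperboloid of two sheets. These are smooth, so $X$ is a connected component of the quadric. Only the ellipsoid has a compact component. $\square$

## 6 Conclusion

For a fixed band and a smooth compact connected hypersurface, the cutoff can be removed inside $X$, in the sense of theorem 2, exactly when $X$ is an ellipsoid. The circle is therefore an unusually favorable test case for the scheme.

We have not treated Gaussian kernels, higher codimension, or the multiscale regime of [5], in which $\delta$ is fixed and the band grows. For $3\le D<\infty$ we have proved unboundedness in $L^1(\Omega)$, and we do not know whether divergence almost everywhere also holds.

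## A Proof of proposition 12

The idea is to approximate multiplication by $a$ by a polynomial in the infinitesimal translations and rotations, each of which raises the angular degree by at most one.

Put $\hbar=1/m$ and assume that $M$ is an integer. We use the semiclassical calculus on $X$ as in [17], with a quantization $\mathrm{Op}$ that is self-adjoint on real symbols. Operator estimates are in $L^2(X)$.

### A.1 The operators and their symbols

Let $Z_1=\partial_1,Z_2,\dots,Z_r$ be the fields $\partial_i$ and $x_i\partial_j-x_j\partial_i$.

The operator $\partial_\nu T^{-1}$ is, up to a smoothing term, the Dirichlet-to-Neumann map. It is a classical pseudodifferential operator with principal symbol $|\xi|$. Its full symbol is computed by the recursion of [8], in which the constant $c^2$ enters only as a lower order term. That recursion uses sums, products, derivatives and division by $|\xi|$. Since $X$ is analytic, every homogeneous term is real-analytic on $\xi\ne0$ in analytic charts.

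The same is then true of the first order operators $TZ_iT^{-1}$. Identifying covectors with tangent vectors, their principal symbols form the map
$$\sigma(x,\xi)=(\zeta,\ x\wedge\zeta)\in\mathbb C^r,\qquad\zeta=i\xi+|\xi|\,\nu(x).$$

**Lemma 14** *The map $\sigma$ is injective on $T^*X\setminus0$. Near any point $\rho$ of this set, every real-analytic function has the form $\Phi\circ\sigma$, with $\Phi$ holomorphic near $\sigma(\rho)$.*

PROOF. If $\sigma(x,\xi)=\sigma(x',\xi')$, then $\xi=\xi'$ and $x-x'$ is a multiple of $\zeta$. Since $\zeta\cdot\zeta=0$ and $x-x'$ is real, $x=x'$.

Next, let a complex tangent vector $(\dot x,\dot\xi)$ lie in the kernel of $d\sigma$. Then $\dot\zeta=0$, and $\dot x$ is a multiple of $\zeta$. As $\dot x\cdot\nu=0$ and $\zeta\cdot\nu=|\xi|$, we get $\dot x=0$. The tangential part of $\dot\zeta$ is then $i\dot\xi$, so $\dot\xi=0$. The complexification of $\sigma$ is thus an immersion at $\rho$, and has a holomorphic local left inverse. $\square$

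By (4) and lemma 7, there is $t$ such that, for $h\in\mathcal U_{2m}$, the part of $Th$ of frequency greater than $tm$ has $H^1$ norm $O(\hbar^\infty)[h]$. The correction $\partial_\nu\pi h$ causes no difficulty, as it lies in a fixed finite-dimensional space of smooth functions.

Let $\Theta_0$ and $\Theta$ be smooth compactly supported functions of $-\hbar^2\Delta_X$. We take $\Theta_0$ equal to $1$ at frequencies up to $tm$ and to $0$ beyond $(t+1)m$, and $\Theta$ equal to $1$ up to $(t+2)m$. The operators
$$A_i=\hbar\,TZ_iT^{-1}\Theta$$
are uniformly bounded. In the region $0<|\xi|<t+2$, they are microlocally semiclassical pseudodifferential operators, with principal symbols $\sigma_i$ and analytic lower order terms.

For a polynomial $p=\sum c_\beta z^\beta$ on $\mathbb C^r$, write
$$p(A)=\sum_\beta c_\beta A_1^{\beta_1}\cdots A_r^{\beta_r},$$
and use the same ordering for other families of operators. Call an $\hbar$-dependent $p$ *admissible* if $\deg p=O(\log m)$ and $\sum|c_\beta|\le m^{O(1)}$. In that case $\|p(A)\|\le m^{O(1)}$.

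For $h\in\mathcal U_{2m}$ we have $T(\hbar Z_ih)=A_iTh+O(\hbar^\infty)[h]$. Iterating this $O(\log m)$ times loses only a power of $m$. Hence, for admissible $p$,
$$p(A)Th=T\,p(\hbar Z)h+O(\hbar^\infty)[h]\qquad(h\in\mathcal U_m).\tag{A.1}$$

### A.2 A local functional calculus

Let $\rho$ be a point of the region $0<|\xi|<t+2$. Let $\Phi$ be holomorphic near the closed polydisc of center $\alpha=\sigma(\rho)$ and radius $s$. Choose a cutoff $0\le\tilde\chi\le1$, equal to $1$ near $\rho$ and compactly supported in this region, with $|\sigma_i-\alpha_i|\le s/3$ on its support. Put
$$\tilde A_i=\alpha_i+(A_i-\alpha_i)\mathrm{Op}(\tilde\chi).$$
For small $\hbar$ we have $\|\tilde A_i-\alpha_i\|\le s/2$, and we define
$$\Phi(\tilde A)=\frac1{(2\pi i)^r}\oint_{|z_i-\alpha_i|=s}\Phi(z)\,(z_1-\tilde A_1)^{-1}\cdots(z_r-\tilde A_r)^{-1}\,dz.\tag{A.2}$$
This agrees with the previous definition for polynomials, and $\|\Phi(\tilde A)\|\le2^r\sup|\Phi|$.

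By the elliptic parametrix construction, the resolvents are pseudodifferential modulo $O(\hbar^\infty)$, uniformly in $z$. So $\Phi(\tilde A)$ is pseudodifferential. Near $\rho$, each term of its symbol is a finite sum of functions $(\partial^\beta\Phi)\circ\sigma$ multiplied by polynomials in derivatives of the symbol terms of the $A_i$. We denote this formal symbol by $\Phi^\circ$. Its leading term is $\Phi\circ\sigma$, all its terms are real-analytic, and it does not depend on the cutoff or the polydisc.

If $p$ is admissible and $\tilde\chi=1$ near the support of $\chi$, then
$$\big(p(A)-p(\tilde A)\big)\mathrm{Op}(\chi)=O(\hbar^\infty).\tag{A.3}$$
Indeed, $A_i-\tilde A_i=(A_i-\alpha_i)(1-\mathrm{Op}(\tilde\chi))$. When we telescope a monomial, each term therefore ends with a factor
$$(1-\mathrm{Op}(\tilde\chi))\,w(\tilde A)\,\mathrm{Op}(\chi),$$
where $w$ is an ordered monomial. By (A.2) and pseudolocality, this factor is $O(C^{\deg w}\hbar^\infty)$, uniformly in $w$. The remaining factors and the sum over terms cost a power of $m$.

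### A.3 One polynomial for most of phase space

Let $K_0=\{\varepsilon\le|\xi|\le t+1\}$, with $\varepsilon$ so small that $\{|\xi|\le\varepsilon\}$ has volume less than $\eta/2$. For $\rho\in K_0$, apply lemma 14 to one power of $\hbar$ after another. This gives $\Phi_0,\dots,\Phi_{M}$, holomorphic near $\sigma(\rho)$, such that
$$\sum_{l\le M}\hbar^l\Phi_l^\circ=a+O(\hbar^{M+1})\qquad\text{near }\rho.\tag{A.4}$$

The map $\sigma$ is injective and $K_0$ is compact. By Lebesgue's covering lemma, every sufficiently small box $Q\subset\mathbb C^r$ meeting $\sigma(K_0)$ therefore carries such functions, with (A.4) valid near every point of $K_0\cap\sigma^{-1}(Q)$.

Tile $\mathbb C$ by a square grid so fine that this applies to all products of $r$ squares. After a generic translation of the grid, the points of $K_0$ at which some $\sigma_i$ lies on a grid line form a null set. The set $\{\sigma_1=0\}$ is also null, because $\nu_1$ is analytic and not identically zero. Choose a compact $K\subset K_0$ that avoids both sets and satisfies
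$$\mathrm{vol}\big(\{|\xi|\le t+1\}\setminus K\big)<\eta .$$

The open boxes are disjoint. We can therefore define holomorphic functions $\Phi_l$ on their union by choosing them separately on each box, and setting them to zero on boxes that miss $\sigma(K_0)$.

Let $\Gamma\subset\mathbb C$ be a finite union of closed squares, each inside a different open square of the grid, such that $\sigma(K)$ lies in the interior of $\Gamma^r$. The complement of $\Gamma$ is connected. By the Bernstein–Walsh theorem [15], functions holomorphic near $\Gamma$ are approximated on $\Gamma$ by polynomials with an error that decays geometrically in the degree. Applying this to each factor of the Cauchy kernel gives the same statement on $\Gamma^r$.

There is consequently a polynomial $p$ of degree $O(\log m)$ such that
$$\Big|p-\sum_{l\le M}\hbar^l\Phi_l\Big|\le\hbar^{M+1}\qquad\text{on }\Gamma^r .$$
It is admissible, because it is uniformly bounded on a fixed set with interior.

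For $\rho\in K$, use section A.2 with a polydisc contained in $\Gamma^r$. If $\chi$ is supported close enough to $\rho$, then (A.3), the norm bound for (A.2), and (A.4) give
$$\big(p(A)-a\big)\mathrm{Op}(\chi)=O(\hbar^{M+1}).\tag{A.5}$$
By a partition of unity, (A.5) holds for one function $\chi$ that equals $1$ near $K$. We may take $\chi$ supported where $0<|\xi|<t+2$ and $\sigma_1\ne0$.

### A.4 The exceptional subspace

The operator $(1-\mathrm{Op}(\chi))\Theta_0$ has wavefront set in a compact set of volume less than $\eta$. Choose $0\le\chi'\le1$ equal to $1$ near this set, with compact support of volume less than $2\eta$. The squared Hilbert–Schmidt norm of $\mathrm{Op}(\chi')$ is $(2\pi\hbar)^{-d}(\int\chi'^2+o(1))$. Hence at most $C\eta m^d$ of its eigenvalues have modulus greater than $1/2$, with $C$ independent of $\eta$ and $M$.

Let $\mathcal U_m'$ consist of those $h\in\mathcal U_m$ for which $\pi h=0$ and $Th$ is orthogonal to the corresponding eigenvectors. Its codimension is at most $C\eta m^d$ for large $m$. For $h\in\mathcal U'_m$, we can write $Th=(1-\mathrm{Op}(\chi'))w$ with $\|w\|_{L^2}\le2[h]$. Therefore $(1-\mathrm{Op}(\chi))\Theta_0Th=O(\hbar^\infty)[h]$. Since $\Theta_0Th=Th+O(\hbar^\infty)[h]$, it follows that
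$$h|_X=Th=\mathrm{Op}(\chi)Th+O(\hbar^\infty)[h].\tag{A.6}$$

Put $h^\sharp=p(\hbar Z)h$, which belongs to $\mathcal U_{m+O(\log m)}$. Combining (A.1), (A.5) and (A.6), we obtain
$$\|ah-Th^\sharp\|_{L^2(X)}=O(\hbar^{M+1})[h].$$

Finally, $A_1$ is elliptic on the support of $\chi$. A parametrix and (A.6) give $[h]\le C\hbar\,[\partial_1h]\le[\partial_1h]$ on $\mathcal U_m'$ for large $m$. So $\partial_1$ is injective on $\mathcal U'_{m-1}$, and by (3) its image has codimension at most $C\eta m^d+O(m^{d-1})$ in $\mathcal U_m$. We define $\flat$ as the inverse of $\partial_1$ on this image.

Both maps are defined on $\mathcal U_m'\cap\partial_1\mathcal U'_{m-1}$. Replacing $\eta$ by a small multiple of itself completes the proof. $\square$
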